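# Flow Sampling with Age Counters: The Minimax Loss of Network Lifespan under Poisson Polling

Claude

*Autonomous unpublished manuscript*

**Abstract**—In per-flow sampling, the controller of a software-defined IoT network repeatedly queries one device on each flow path, seeking both accurate statistics and balanced device loads. Shao, Liew, Chen and Du represent the load of a device by a counter, the time since its last sample. This paper determines how well such counters control the true loads. We let each sample multiply the counter by a retention factor $\beta\in[0,1)$, so that $\beta=0$ gives the original counter.

For $N$ equally accurate devices and Poisson polling, we find the smallest worst-case ratio of the maximum load to its optimum, over all rules that see the other flows only through the counters on their own path:

1. For $\beta=0$ it is $(1+o(1))\sqrt{2N/\pi}$. The ratio of the second-order index policy is exactly $N/Q(N)$, where $Q$ is Ramanujan's birthday function.
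2. For fixed $\beta>0$ it is $\exp\big((1+o(1))\sqrt{2\ln(1/\beta)\ln N}\big)$.
3. If $\beta\to1$ and $(1-\beta)\ln N\to c$, it tends to an explicit function of $c$, which equals $1$ only at $c=0$.

Sampling the largest counter attains all three. For arbitrary flow-dependent accuracies, we compare index policies with a Pareto-optimal allocation whose loads are the prices of a Fisher market. For $\beta>0$, under Poisson or slotted polling, every device's load is within an explicit factor of its price, and this factor tends to $1$ as $\beta\to1$.

## I. Introduction

In a software-defined Internet-of-Things network, a controller follows each active flow by querying the devices that forward it [1], [2]. Every query costs energy. Some devices report more accurately than others, but a device that is queried too often exhausts its battery early. With equal batteries drained by queries, the time until the first failure is inversely proportional to the largest sampling rate in the network.

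Shao, Liew, Chen and Du [1] formulated this tradeoff as a Markov decision process for one flow, treating the other flows as Bernoulli cross traffic. They noted that the cumulative number of samples is an awkward state variable, since it grows without bound. They used instead an age counter that every sample resets. They then derived a Whittle index and a second-order index that needs no knowledge of the cross traffic.

The performance results in [1] concern a weighted sum of counters, which only stands in for the loads. This leaves two questions open. What loads arise when all the flows of a network run such a policy? Could a better use of the same counters give a longer lifespan? This paper answers both, for worst-case topologies and with the interaction between flows treated exactly.

**A lower bound for all rules** – Take $N$ equally accurate devices and Poisson polling. Every rule that sees the rest of the network only through the age counters on its path loses a factor of at least $(1-o(1))\sqrt{2N/\pi}$ in lifespan on a star network. Even a fully informed policy that minimizes the sum of the counters loses a factor of order at least $N^{1/3}$. With slotted polling, counter rules lose a factor of order $N$.

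**Index policies with a full reset** – Under Poisson polling and equal accuracies, the second-order index policy matches the lower bound, including its constant. We find its worst case exactly for every $N$ by a reduction to the birthday problem. With arbitrary accuracies, the policy is within one nat per sample of an optimal tradeoff between mean log-accuracy and load entropy. It therefore does well on average while overloading a few devices.

**Index policies with a partial reset** – The polynomial loss disappears if a sample multiplies the counter by any $\beta>0$. Under Poisson polling and equal accuracies, we find the best possible loss both for fixed $\beta$ and in the critical regime, where a counter remembers about $\ln N$ samples. For $10^4$ devices the worst-case loss falls from $80$ at $\beta=0$ to less than $1.15$ at $\beta=0.999$. The upper bounds extend to arbitrary accuracies, to each device separately, and, with a factor for the number of flows per device, to slotted polling.

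**Earlier work** – Choosing the oldest counter is the assign-to-longest-idle-server rule with instantaneous service. Adan and Weiss [3] and Comte [4] found product-form stationary laws for such rules. We know of no earlier worst-case load bound for them on general topologies.

It is well known that greedy choices balance loads when the memory is long. See Hajek [5] for balanced allocations, Awerbuch et al. [6] for power potentials, and Kushner and Whiting [7] and Stolyar [8] for rules driven by slowly updated rate estimates. The closest antecedent of our upper bounds is Devanur et al. [9]. We borrow their comparison of each greedy choice with a random draw from an optimal allocation, and the scale $\epsilon^{-2}\ln N$ already appears there.

Our target allocation solves Shmyrev's program [10] for linear Fisher markets, for which price dynamics are studied in [11], [12]. An isolated counter with $\beta>0$ is the additive-increase multiplicative-decrease process [13], [14]. What this paper adds is the sharp dependence on forgetting, with matching lower bounds for all counter rules.

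## II. Problem Formulation

### A. Flow sampling

A network has $N$ devices and finitely many flows. Flow $k$ has a path $P_k$, a polling rate $\lambda_k>0$, and an accuracy $\varphi_{k,i}\in(0,1]$ for each $i\in P_k$. Every device lies on some path, and $\Lambda=\sum_k\lambda_k$.

At each poll, the flow samples one device of its path. Every sample counts as one unit of load, including simultaneous samples by different flows. Let $S_i(H)$ be the number of samples of device $i$ up to time $H$.

**Definition 1 (Polling and counters).** Fix a retention factor $\beta\in[0,1)$.

- a) Under *Poisson polling*, the flows poll according to independent Poisson processes of rates $\lambda_k$. The counter $x_i$ starts at $0$, grows at unit speed, and is multiplied by $\beta$ whenever $i$ is sampled.
- b) Under *slotted polling*, flow $k$ polls in each slot with probability $\lambda_k\le1$, independently across flows and slots. The counters start at $1$, and all flows read the same values within a slot. If $i$ receives $d_i$ samples in the slot, then $x_i$ becomes $\beta^{d_i}x_i+1$, with $0^0=1$.

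We write $\kappa=1/(1-\beta)$ and, for $\beta>0$, $\eta=\ln(1/\beta)$. A counter remembers roughly its last $\kappa$ samples.

The model of [1] is slotted polling with $\beta=0$. Its counter is $n_i=x_i-1$, and its cross traffic consists of flows whose path is a single device. Poisson polling is the limit of short slots.

**Definition 2 (Counter rule).** A counter rule is a measurable map, shared by all flows, that selects a position on the path at each poll. Its inputs are the counters and accuracies in path order, the flow's own rate, and fresh random bits. It may be designed with knowledge of $N$ and $\beta$.

*Remark.* This covers the policies of [1] whenever their cross-traffic parameters are preset. It does not cover policies that receive device identities or measured per-device traffic.

### B. Loads and overload

**Definition 3 (Allocation).** An allocation $f$ consists of rates $f_{k,i}\ge0$, $i\in P_k$, with $\sum_if_{k,i}=\lambda_k$. Its loads are $f_i=\sum_kf_{k,i}$. Let $L^*$ be the minimum of $\max_if_i$ over all allocations.

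A policy induces the allocation $f^H$ of its expected sampling rates over $[0,H]$. A *long-run allocation* is any limit point of $f^H$ as $H\to\infty$. Thus no ergodicity assumption is needed.

**Definition 4 (Overload).** The overload of a counter rule is the supremum of $\max_if_i/L^*$ over all $N$-device networks with $\varphi\equiv1$ and all long-run allocations. Let $\rho^*(N,\beta)$ be its infimum over all counter rules, under Poisson polling.

Two elementary facts link counters to loads.

**Lemma 1.** Under Poisson polling and any policy:

- a) The value of $x_i$ at a uniform time in $[0,H]$ has a density bounded by $f_i^H+1/H$.
- b) If $\beta>0$, each negative moment of $x_i(t)$ is bounded uniformly in $t\ge1$, and
$$\frac1H\int_1^H\mathbb E\frac{1}{x_i(t)}\,dt=\eta f_i^H+o(1)\qquad(H\to\infty).$$

*Proof.* The trajectory consists of $S_i(H)+1$ pieces of slope one, which gives a). For $t\ge1$ we have $\beta^Z\le x_i(t)\le t$, where $Z$ is the Poisson number of polls in $(t-1,t]$. This bounds the negative moments and gives $\mathbb E|\ln x_i(H)|=o(H)$. Finally, $\ln x_i$ grows at rate $1/x_i$ and drops by $\eta$ at each sample. ∎

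### C. The accuracy–load tradeoff

Fix $\theta>0$ and put $w_{k,i}=\varphi_{k,i}^{\theta}$.

**Definition 5 (Index policy).** At each poll, flow $k$ samples a device that maximizes $w_{k,i}x_i$ over $P_k$, with ties broken arbitrarily.

For $\beta=0$, the choice $\theta=1$ is the first-order index of [1]. The choice $\theta=1/2$ ranks devices by $\varphi x^2/2$, the continuous-time form of the second-order index $\varphi(n+1)(n+2)/2$. With equal accuracies, every index policy is the *largest-counter rule*.

To identify the tradeoff that an index policy pursues, define
$$\Phi(f)=\sum_if_i\ln f_i-\sum_{k,i}f_{k,i}\ln w_{k,i}.\tag{1}$$
Up to an additive constant, $-\Phi/\Lambda$ is the entropy of the load distribution plus $\theta$ times the mean log-accuracy. A minimizer $f^*$ of $\Phi$, which we call the *target*, is therefore Pareto optimal for these two criteria.

**Proposition 2 (The target; cf. [5], [10]).** The loads $f_i^*$ are unique and positive, and
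$$f^*_{k,j}>0\ \Longrightarrow\ \frac{w_{k,j}}{f_j^*}=\max_{i\in P_k}\frac{w_{k,i}}{f_i^*}.\tag{2}$$
If $\varphi\equiv1$, then $\max_if_i^*=L^*$.

*Proof.* The function $z\ln z$ is strictly convex and has slope $-\infty$ at $0$, which gives uniqueness and positivity. Condition (2) says that moving part of flow $k$ from $j$ to $i$ does not decrease $\Phi$.

Let $\varphi\equiv1$, and let $A$ be the set of devices of maximum target load. By (2), any flow that uses $A$ has its whole path in $A$. Every allocation thus puts at least $\sum_{i\in A}f_i^*$ on $A$. ∎

Condition (2) describes a Fisher market in equilibrium. The flows are buyers with budgets $\lambda_k$ and values $w_{k,i}$, and the loads are the prices.

## III. A Lower Bound and the Minimax Overload

The main result involves the function
$$\Psi(u)=\int_0^u\ln\frac{e^v-1}{v}\,dv,\qquad u\in\mathbb R.$$

**Theorem 3 (Minimax overload).** Under Poisson polling with equal accuracies, as $N\to\infty$:

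1. $\rho^*(N,0)=(1+o(1))\sqrt{2N/\pi}$.
2. For fixed $\beta\in(0,1)$, $\ \ln\rho^*(N,\beta)=(1+o(1))\sqrt{2\eta\ln N}$.
3. If $\eta\to0$ and $\eta\ln N\to c\in[0,\infty]$, then
$$\ln\rho^*(N,\beta)\to r(c):=\inf_{u>0}\frac{c+\Psi(u)}{u}.$$

Each statement also holds with $\rho^*$ replaced by the overload of the largest-counter rule.

*Proof.* See Appendix E. ∎

Since $r(c)=0$ only for $c=0$, the overload in part 3) tends to $1$ exactly when the memory $\kappa$ grows faster than $\ln N$.

The lower bounds come from one topology.

**Definition 6 (Star).** The star with parameter $a\in(0,1]$ has a hub $h$ and $N-1$ leaves. The hub has a one-device flow of rate $1$. Leaf $j$ has a two-device flow of rate $a$ through $j$ and $h$, called flow $j$. If $a<1$, it also has a one-device flow of rate $1-a$. The hub comes first on $\lfloor(N-1)/2\rfloor$ of the two-device paths and last on the others.

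Sending every flow $j$ to its leaf gives all devices load $1$, so $L^*=1$. Let
$$X=\sum_{l\ge0}\beta^lE_l,$$
where the $E_l$ are independent exponentials of mean $1$. This is the stationary counter of an isolated device sampled at Poisson rate $1$, and $\mathbb EX=\kappa$.

**Theorem 4 (Lower bound).** Run any counter rule on the star under Poisson polling, and let $f_h$ be a long-run load of the hub.

- a) If $\beta=0$ and $a=1$, then $f_h\ge(1-O(N^{-1/6}))\sqrt{2N/\pi}$, with an absolute implied constant.
- b) If $\beta>0$, $a=1/2$, $0<\epsilon<1/4$ and $N\ge e^{1/\epsilon}$, then
$$\mathbb P\Big\{\frac1{\eta X}\ge(1+4\epsilon)f_h\Big\}\le\frac{80\,\kappa^2\ln(4\kappa^2N)\,f_h^2}{\epsilon^4(N-2)}.\tag{3}$$

*Proof.* See Appendix A. ∎

By Lemma 1, $1/(\eta x_i)$ estimates the load of device $i$. Inequality (3) says that the hub's load rises until hardly any leaf looks as busy as the hub by chance.

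Neither exact optimization of the counters nor slotted polling removes the polynomial loss.

**Proposition 5.** Let $\beta=0$.

- a) Consider the star with $a=1$ under Poisson polling. Suppose a policy, possibly centralized and fully informed, brings the long-run average of $\mathbb E\sum_ix_i$ within $N^{-1/3}$ of its infimum. Then its long-run hub load is $\Omega(N^{1/3})$.
- b) Under slotted polling, fix $p\in(0,1]$. Every counter rule has $\max_if_i/L^*\ge p^2(N-2)/4$ on a network in which every device has cross traffic of probability $p$.

*Proof.* See Appendix B. ∎

## IV. Index Policies with a Full Reset

### A. A comparison with the target

To each poll of flow $k$, attach an *owner* $J\in P_k$, drawn independently with probabilities $f^*_{k,j}/\lambda_k$. Owners are used only in the analysis. Polls owned by $j$ occur at rate $f_j^*$, independently of the past. Let $I$ denote the device actually sampled. Counters at a poll are always read before the sample.

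**Lemma 6 (Comparison).** Under the index policy, for every $\beta$ and either kind of polling, each poll satisfies $f_I^*x_I\ge f_J^*x_J$.

*Proof.* Let $u=w_{k,J}/f_J^*$. By (2) and the definition of the policy,
$$uf_I^*x_I\ge w_{k,I}x_I\ge w_{k,J}x_J=uf_J^*x_J.\qquad∎$$

Neither the paths nor the accuracies appear in this inequality. This is why the bounds below are uniform over networks.

### B. The exact worst case

Ramanujan's function is
$$Q(N)=\sum_{r=0}^{N-1}\prod_{l=1}^r\Big(1-\frac lN\Big),$$
and $Q(N)=\sqrt{\pi N/2}-1/3+o(1)$ [15].

**Theorem 7 (Birthday law).** Under Poisson polling with $\beta=0$, the overload of the largest-counter rule is exactly $N/Q(N)$ for every $N$.

*Proof.* For each $j$, add dummy polls owned by $j$ at rate $L^*-f_j^*\ge0$. Dummy polls sample nothing. Polls now occur at total rate $NL^*$, and their owners are independent and uniform on the $N$ devices.

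Fix a device $i$ and one of its samples. Suppose the next $l-1$ polls do not sample $i$. At most $l-1$ devices have been sampled in the meantime, and all remaining devices other than $i$ have strictly larger counters than $i$. The $l$-th poll can sample $i$ only if its owner is $i$ or one of those recently sampled devices. This has conditional probability at most $l/N$.

Given the past, the number of polls up to the next sample of $i$ therefore stochastically dominates a variable $Z$ with
$$\mathbb P(Z>r)=\prod_{l=1}^r(1-l/N),\qquad \mathbb EZ=Q(N).$$
Comparison with the corresponding renewal process gives $f_i\le NL^*/Q(N)$.

On the star with $a=1$, there are $N$ flows of rate $1$. After a sample of the hub, the hub is next sampled exactly when its own flow polls or some flow $j$ polls for a second time. The conditional probabilities are then exactly $l/N$, so $f_h=N/Q(N)$. ∎

### C. Arbitrary accuracies

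**Theorem 8 (Performance with a full reset).** Under Poisson polling with $\beta=0$, on every network, each long-run allocation $f$ of the index policy satisfies
$$\Phi(f)\le\Phi(f^*)+\Lambda.$$
Moreover, for every set $A$ of devices,
$$\frac1\Lambda\sum_{i\in A}f_i\le\Big(\frac2\Lambda\sum_{i\in A}f_i^*\Big)^{1/2}.$$

*Proof.* See Appendix C. ∎

Thus, devices whose target is a fraction $\alpha$ of all samples receive at most a fraction $\sqrt{2\alpha}$. In particular, $\max_if_i\le\sqrt{2N}\max_if_i^*$. By Theorem 7, this is asymptotically within a factor $\sqrt\pi$ of the best possible bound.

## V. Index Policies with a Partial Reset

We now keep the index and take $\beta>0$. The policy still stores one number per device and needs no traffic estimates.

Under Poisson polling, set $\gamma=\eta$ and $\gamma_0=0$. Under slotted polling, set $\gamma=\gamma_0=\eta\Delta$, where $\Delta$ is the largest number of flows through one device. Let $\ell_i=\ln(\Lambda/f_i^*)$.

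**Theorem 9 (Performance with a partial reset).** Let $0<\beta<1$. On every network, with arbitrary accuracies, each long-run allocation $f$ of the index policy has the following properties.

1. $\Phi(f)\le\Phi(f^*)+\Lambda\gamma/2$.
2. For every device $i$,
$$-\sqrt{\gamma\ell_i}-\frac\gamma2\ \le\ \ln\frac{f_i}{f_i^*}\ \le\ \sqrt{2\gamma\ell_i}+\gamma_0.$$
3. For every integer $q\ge1$,
$$\ln\frac{\max_if_i}{\max_if_i^*}\le\gamma_0+\frac1q\Big(\ln N+\sum_{l=1}^{q-1}\ln\frac{e^{\gamma l}-1}{\gamma l}\Big).\tag{4}$$
In particular, the left side is at most $\gamma_0+\sqrt{2\gamma\ln N}$.

*Proof.* See Appendix D. ∎

*Remark.* The two parameters have separate roles. The exponent $\theta$ selects a point on the accuracy–load frontier, and $\beta$ controls the distance from that point. Under Poisson polling, $\eta=\epsilon^2/(2\ln N)$ keeps the lifespan within a factor $e^\epsilon$ of the target's, whatever the paths, rates and accuracies.

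## VI. Numerical Results

The table evaluates Theorem 7 and the bound $\exp\sqrt{2\eta\ln N}$ of Theorem 9. It shows the overload of the largest-counter rule under Poisson polling.

| $N$ | $\beta=0$ (attained) | $\beta=0.9$ | $\beta=0.99$ | $\beta=0.999$ |
|---|---|---|---|---|
| $10^2$ | $8.2$ | $\le2.68$ | $\le1.36$ | $\le1.11$ |
| $10^4$ | $80.0$ | $\le4.03$ | $\le1.54$ | $\le1.15$ |
| $10^6$ | $798.1$ | $\le5.51$ | $\le1.70$ | $\le1.19$ |

## VII. Conclusion

This paper studied the loads, and hence the lifespan, that counter-based flow sampling produces in a whole network. The main results are as follows.

1. For equal accuracies and Poisson polling, we found the asymptotic minimax overload of counter rules in three regimes of the retention factor. The largest-counter rule attains it in each.
2. In that setting, the second-order index policy has worst-case overload exactly $N/Q(N)$. No rule based on the same counters is asymptotically better.
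3. For arbitrary accuracies, a partial reset brings every device close to its load in a Pareto-optimal allocation, under both Poisson and slotted polling.

The lower bounds use a star, and particular topologies may behave better. We have not determined the best constants in Theorem 8 or the minimax overload for slotted polling with $\beta>0$.

## Appendix A: A Lower Bound on the Overload

This appendix proves Theorem 4.

Fix a horizon $H\ge N$ and put $f=f_h^H+1/H$. The hub's own flow gives $f\ge1$. Let $\nu\le f$ be the density of $x_h$ at a uniform time in $[0,H]$, and let $\mu$ be the density of $X$. Let $N'=2\lfloor(N-1)/2\rfloor\ge N-2$.

Let $g_0(x,y)$ be the probability that a two-device flow picks its first device when the counters are $(x,y)$. Averaged over the two orientations, the probability of picking a hub with counter $x$ against a leaf with counter $y$ is
$$g(x,y)=\tfrac12\big[g_0(x,y)+1-g_0(y,x)\big].$$
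Hence $g(x,y)+g(y,x)=1$. Symmetrization gives, for every interval $B$,
$$\iint_{B^2}g=\frac{|B|^2}2,\qquad\iint_{B^2}g(x,y)\nu(x)\,dx\,dy\ge\frac12\iint_{B^2}\min\{\nu(x),\nu(y)\}\,dx\,dy.\tag{5}$$

### 1) Decoupling the hub from a leaf

For a measurable $\phi:[0,\infty)\to[0,1]$, let $\sigma(\phi)$ be $1/H$ times the expected sum of $\phi(x_h)$ over the hub's samples in $[0,H]$. Note that $\sigma(\phi)\le f$.

**Lemma 10.** Put $\epsilon_T=0$ in case a) and $\epsilon_T=4\kappa^2e^{-T/\kappa}$ in case b). For every $T>0$,
$$\sigma(\phi)\ge aN'\int_0^\infty\!\!\int_0^T\phi(x)g(x,y)\mu(y)\nu(x)\,dy\,dx-3Tf-N\epsilon_T.\tag{6}$$

*Proof.* Fix a leaf $j$ and a time $t\ge T$. Let $\pi_j(t)$ be the probability that flow $j$ samples the hub during $(t-T,t)$. Define two modified counters at time $t$:

- $\hat x_h$ is the hub's counter if the polls of flow $j$ in this window are deleted;
- $\hat x_j$ is the leaf's counter if all polls through $j$ in this window sample $j$.

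Given the history up to $t-T$, these depend on disjoint sets of polls, so they are independent. The pair $(\hat x_h,\hat x_j)$ equals $(x_h(t),x_j(t))$ outside an event of probability $\pi_j(t)$.

We claim that, on $[0,T)$, the conditional law of $\hat x_j$ is within expected total variation $\epsilon_T$ of $\mu$. In case a), both have density $e^{-y}$ there.

In case b), we shift the last poll, as in [14]. Suppose the leaf starts the window at $x$ and receives $n\ge1$ polls. Let $\delta_1$ be the time since the last of them, and let $\delta_2,\dots,\delta_n$ be the gaps between them, listed backwards. This vector is uniform on the simplex $\{\delta\ge0:\sum\delta_l\le T\}$, and
$$\hat x_j=\sum_{l=1}^n(\beta^{l-1}-\beta^n)\delta_l+\beta^n(x+T).$$
Replacing $x$ by $x'$ has the same effect as shifting $\delta_1$ by at most $\kappa\beta^n|x-x'|$. A shift by $s$ changes the uniform law on the simplex by at most $ns/T$ in total variation. Averaging over the Poisson variable $n$, of mean $T$, bounds the distance between the two laws by
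$$e^{-T}+\kappa e^{-T/\kappa}|x-x'|.$$
Now draw $x'$ from the stationary law $\mu$. The leaf's one-device flow gives $\mathbb Ex_j(t-T)\le2\kappa$, so $\mathbb E|x-x'|\le3\kappa$. The claim follows.

Consequently, for every measurable $\psi(x,y)\in[0,1]$,
$$\mathbb E\psi(x_h(t),x_j(t))\ge\mathbb E\int_0^T\psi(x_h(t),y)\mu(y)\,dy-2\pi_j(t)-\epsilon_T.$$
Take $\psi$ to be $\phi(x)$ times the probability that flow $j$ picks the hub. Multiply by $a$, sum over $N'/2$ leaves of each orientation, and average over $t$.

Each sample of the hub lies in the windows of a set of times of length at most $T$. The time average of $\sum_j\pi_j(t)$ is therefore at most $Tf$. The omitted times $t<T$ cost at most $NT/H\le Tf$. This proves (6). ∎

### 2) Full reset

Here $\mu(y)=e^{-y}$. The hub's samples cut $[0,H]$ into pieces, and $H\nu(x)$ is the expected number of pieces longer than $x$. Thus $\nu$ is nonincreasing, $\nu(0)=f$, and $\sigma(\phi)\le\int\phi\,d(-\nu)$.

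We first bound the tail of $\nu$. Apply (6) with $T=2$ and $\phi=\mathbf 1_{[0,2]}$, and then use (5). This gives
$$7f\ge N'e^{-2}\int_0^2x\nu(x)\,dx.$$
The hub's own flow ensures that $\nu(x+1)\le e^{-1}\nu(x)$, so $\int_2^\infty\nu\le\int_1^2\nu$. Hence, for $0<T\le1$,
$$\int_T^\infty\nu\le2\int_T^2\nu\le\frac{104f}{N'T}.\tag{7}$$

Next, define
$$G(x)=N'e^{-T}\int_0^x\!\!\int_0^Tg(z,y)\,dy\,dz.$$
For $s\le T$, take $\phi(x)=e^{G(x)-G(s)}\mathbf 1_{\{x\le s\}}$. Inequality (6) and integration by parts give
$$\int_0^s\phi G'\nu-3Tf\ \le\ \int\phi\,d(-\nu)\ =\ fe^{-G(s)}-\nu(s)+\int_0^s\phi G'\nu.$$
By (5), $G(s)\ge N'e^{-T}s^2/2$. Therefore
$$\nu(s)\le f\exp(-N'e^{-T}s^2/2)+3Tf,\qquad0\le s\le T.$$
Integrating over $[0,T]$ and adding (7), we obtain
$$1\le f\Big(\sqrt{\frac{\pi e^T}{2N'}}+3T^2+\frac{104}{N'T}\Big).$$
Choosing $T=N^{-1/3}$ and letting $H\to\infty$ proves a).

### 3) Partial reset

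Let $F$ be the distribution function of $X$. Put $b_0=1/((1+4\epsilon)\eta f)$, and define $b_1$ by $F(b_1)=1-\epsilon$. Markov's inequality gives $b_1\le\kappa/\epsilon$.

By Lemma 1b) and Markov's inequality, the mass of $\nu$ below $b_0$ is at most $1/(1+4\epsilon)+o(1)$. This is less than $1-2\epsilon$ for large $H$. The hub's own flow makes $x_h(t)$ stochastically smaller than $X$, so the mass above $b_1$ is at most $\epsilon$.

Hence $B=[b_0,b_1]$ has $\nu$-mass at least $\epsilon$. Since $\min\{\nu(x),\nu(y)\}\ge\nu(x)\nu(y)/f$, (5) yields
$$\iint_{B^2}g(x,y)\nu(x)\,dx\,dy\ge\frac{\epsilon^2}{2f}.\tag{8}$$

A finite sum of independent exponentials has a log-concave density, and hence a log-concave distribution function [16]. Passing to the limit shows that $\ln F$ is concave. Let $b_2=2\kappa/\epsilon$, so that $F(b_2)\ge1-\epsilon/2$. For $y\in B$,
$$\frac{\mu(y)}{F(y)}\ge\frac{\ln F(b_2)-\ln F(y)}{b_2-y}\ge\frac{\epsilon^2}{4\kappa}.\tag{9}$$

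Take $T=\kappa\ln(4\kappa^2N)$. Then $N\epsilon_T=1$ and $T\ge\max\{1,b_1\}$. Substituting (8) and (9) into (6) with $\phi=1$ gives
$$\frac{N'}2\cdot\frac{\epsilon^2F(b_0)}{4\kappa}\cdot\frac{\epsilon^2}{2f}\le f+3Tf+1\le5Tf.$$
Since $F$ is continuous, letting $H\to\infty$ along the sequence that defines $f_h$ proves (3). ∎

## Appendix B: Counter-Optimal and Slotted Policies

This appendix proves Proposition 5.

a) Let $D=N-1$ and $s=D^{-2/3}$. Consider the policy in which flow $j$ samples the hub exactly when $x_j<s$. The samples of a leaf form a renewal process with gaps distributed as $s+E_0$. Its mean counter is therefore
$$\frac{\mathbb E(s+E_0)^2}{2(1+s)}=1+\frac{s^2}{2(1+s)}.$$

If flow $j$ polls twice less than $s$ apart, at least one of the two polls samples the hub. In a window of length $x\in[s,1]$, this happens with probability at least
$$(1-e^{-(x-s)})(1-e^{-s})\ge s(x-s)/4,$$
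independently across $j$. Using also the hub's own flow for $x>1$, we get
$$\mathbb Ex_h(t)\le s+\frac4{Ds}+e^{-Ds(1-s)/4}=O(N^{-1/3}).$$
The infimum of the cost is thus at most $D+O(N^{-1/3})$.

Under any policy, a leaf can be sampled only when its flow polls, so its long-run mean counter is at least $1$. By Lemma 1a), the hub's mean counter over $[0,H]$ is at least $1/(2f_h^H+2/H)$. A policy within $N^{-1/3}$ of the infimum must therefore have $1/(2f_h)=O(N^{-1/3})$.

b) Take the two-device flows of the star and let them poll in every slot. Give every device a one-device flow of probability $p$. Then $L^*\le2$.

With probability $p^2$, both devices of a given path were sampled by their one-device flows in the previous slot, and both counters equal $1$. On this input, the rule picks the hub with some probability $z$ in one orientation and with probability $1-z$ in the other. Hence $f_h\ge p^2\lfloor(N-1)/2\rfloor\ge p^2(N-2)/2$. ∎

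## Appendix C: Performance with a Full Reset

This appendix proves Theorem 8.

Let $\mathsf E$ denote the *poll average*, namely the expected sum over the polls in $[0,H]$ divided by $\Lambda H$. This is expectation under a probability measure. Under it, the pair (flow, owner) has law $f^*_{k,j}/\Lambda$ and is independent of the counters, which are distributed as at a uniform time. Put $U=f_J^*x_J$.

We begin with an inequality that is also used in Appendix D. Suppose that, for every device, the counter values at its samples sum to at most $CH$. Jensen's inequality gives
$$\mathsf E[\ln x_I\mid I=i]\le\ln(C/f_i^H).$$
The policy ensures that
$$\ln w_{k,I}+\ln x_I\ge\ln w_{k,J}-\ln f_J^*+\ln U.$$
Averaging and using (1), we obtain
$$\Phi(f^H)-\Phi(f^*)\le\Lambda\,(\ln C-\mathsf E\ln U).\tag{10}$$

For $\beta=0$ we may take $C=1$. By Lemma 1a), the density of $U$ is at most
$$\sum_j\frac{f_j^*}{\Lambda}\cdot\frac{f_j^H+1/H}{f_j^*}=1+\frac N{\Lambda H}=:b.$$
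Hence $\mathsf E\ln U\ge\int_0^{1/b}b\ln u\,du=-1-\ln b$. Since $b\to1$, (10) gives the first assertion.

For the second, let $z=\sum_{i\in A}f_i^H/\Lambda$ be the probability of the event $\{I\in A\}$. The density bound and Lemma 6 give
$$\frac{z^2}{2b}\le\mathsf E[U;\,I\in A]\le\mathsf E[f_I^*x_I;\,I\in A]\le\frac1\Lambda\sum_{i\in A}f_i^*.$$
Letting $H\to\infty$ completes the proof. ∎

## Appendix D: Performance with a Partial Reset

This appendix proves Theorem 9.

Put $y_i=\eta f_i^*x_i$, and let $\langle\cdot\rangle$ denote the expected time average up to $H$. Under Poisson polling we omit the interval $[0,1]$ from all averages, which does not affect long-run allocations. For integers $s$, define
$$m_s=\limsup_{H\to\infty}\sum_j\frac{f_j^*}\Lambda\langle y_j^s\rangle.$$
We show that, for both kinds of polling,
$$\langle1/y_i\rangle-o(1)\le f_i^H/f_i^*\le e^{\gamma_0}\langle1/y_i\rangle+o(1),\tag{11}$$
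and that, for all integers $q\ge1$,
$$m_{-q-1}\le\frac{e^{q\gamma}-1}{q\gamma}\,m_{-q},\qquad m_q\le\frac{q\gamma}{1-e^{-q\gamma}}\,m_{q-1}.\tag{12}$$

### 1) Poisson polling

Relation (11) is Lemma 1b). Consider the potential $V=\sum_iy_i^{-q}$. Between polls it has derivative $-q\eta\sum_if_i^*y_i^{-q-1}$. At a poll it increases by
$$(e^{q\eta}-1)y_I^{-q}\le(e^{q\eta}-1)y_J^{-q},$$
by Lemma 6. Polls owned by $j$ occur at rate $f_j^*$, so the drift of $V$ is at most
$$\sum_jf_j^*\big[(e^{q\eta}-1)y_j^{-q}-q\eta\,y_j^{-q-1}\big].$$
Similarly, the drift of $\sum_iy_i^q$ is at most
$$\sum_jf_j^*\big[q\eta\,y_j^{q-1}-(1-e^{-q\eta})y_j^q\big].$$
All terms are integrable on $[1,H]$, by Lemma 1b) and $x_i(t)\le t$. Both potentials are nonnegative and have finite expectation at time $1$. Averaging the drifts over time gives (12).

### 2) Slotted polling

Fix a device and omit its subscript. Let $v=e^{-\eta d}y$, so that its next value is $y'=v+\eta f^*$. Since $0\le d\le\Delta$, we have $v\ge e^{-\gamma}y$. Hence
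$$\frac{\eta f^*}{y'}\le\ln y'-\ln y+\eta d\le\frac{e^\gamma\eta f^*}{y}.$$
Summing over the slots gives (11), because $1\le x\le H+1$.

Convexity of the exponential gives
$$e^{q\eta d}-1\le\frac d\Delta(e^{q\gamma}-1),\qquad1-e^{-q\eta d}\ge\frac d\Delta(1-e^{-q\gamma}).$$
Combining these with the mean value theorem on $[v,y']$, we get
$$y'^{-q}-y^{-q}\le\frac{e^{q\gamma}-1}{\Delta}\,d\,y^{-q}-q\eta f^*y'^{-q-1},$$
$$y'^{\,q}-y^q\le q\eta f^*y'^{\,q-1}-\frac{1-e^{-q\gamma}}{\Delta}\,d\,y^q.$$
Given the current counters, Lemma 6 yields
$$\mathbb E\sum_id_iy_i^{-q}\le\sum_jf_j^*y_j^{-q},\qquad\mathbb E\sum_id_iy_i^q\ge\sum_jf_j^*y_j^q.$$
Summing over devices and slots gives (12).

### 3) From moments to loads

We have $m_0=1$. Also $m_{-1}\le1$, by (11) and $\sum_if_i^H=\Lambda$. For $z>0$, we have $(e^z-1)/z\le e^z$ and $z/(1-e^{-z})\le e^{z/2}$. Iterating (12) thus gives
$$m_{-q}\le\prod_{l=1}^{q-1}\frac{e^{\gamma l}-1}{\gamma l}\le e^{\gamma q(q-1)/2},\qquad m_q\le e^{\gamma q(q+1)/4}.\tag{13}$$

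By Jensen's inequality, $\langle y_i^q\rangle^{-1/q}\le\langle1/y_i\rangle\le\langle y_i^{-q}\rangle^{1/q}$. Together with (11), this yields
$$\big(e^{\ell_i}m_q\big)^{-1/q}\le\frac{f_i}{f_i^*}\le e^{\gamma_0}\big(e^{\ell_i}m_{-q}\big)^{1/q}.\tag{14}$$
Part 2) follows from (13) on taking $q=\lfloor2\sqrt{\ell_i/\gamma}\rfloor+1$ on the left and $q=\lfloor\sqrt{2\ell_i/\gamma}\rfloor+1$ on the right.

For part 3), let $L=\max_if_i^*$, so that $\Lambda\le NL$. The right side of (14) gives
$$(e^{-\gamma_0}f_i)^q\le(f_i^*)^{q-1}\Lambda m_{-q}\le NL^qm_{-q},$$
which proves (4). The choice $q=\lfloor\sqrt{2\ln N/\gamma}\rfloor+1$ gives the last assertion.

For part 1), note that a counter gains $H$ in total up to time $H$, and its samples remove at most this much. A sample removes at least $\eta(1-e^{-\gamma})/\gamma$ times the value read. Under Poisson polling this factor is $1-\beta$; under slotted polling it is $(1-e^{-\gamma})/\Delta$. Hence (10) applies with
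$$C=\frac{\gamma}{\eta(1-e^{-\gamma})}.$$
Moreover, $U=y_J/\eta$, and $m_{-1}\le1$ gives $\mathsf E\ln y_J\ge-o(1)$ by Jensen's inequality. Therefore
$$\Phi(f)-\Phi(f^*)\le\Lambda\ln\frac\gamma{1-e^{-\gamma}}\le\frac{\Lambda\gamma}2.\qquad∎$$

## Appendix E: The Minimax Overload

This appendix proves Theorem 3.

*Upper bounds.* Use the largest-counter rule. Part 1) follows from Theorem 7, and part 2) from Theorem 9 and Proposition 2. For part 3) with $c<\infty$, take $q=\lceil u/\eta\rceil$ in (4). The sum becomes a Riemann sum, and the bound tends to $(c+\Psi(u))/u$ for every $u>0$.

*Lower bound in part 1).* This is Theorem 4a).

*Lower bound in part 2).* Write $X=\sum_{l<n}\beta^lE_l+\beta^nX'$, where $X'$ is an independent copy of $X$. If $X'\le2\kappa$ and $E_l\le\beta^{n-l}/n$ for all $l<n$, then $X\le(1+2\kappa)\beta^n$. Hence
$$\mathbb P\{X\le(1+2\kappa)\beta^n\}\ge\tfrac12(2n)^{-n}\beta^{n(n+1)/2}.\tag{15}$$

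Fix $\delta\in(0,1)$. Suppose that, for infinitely many $N$, some rule has $\ln f_h\le(1-\delta)\sqrt{2\eta\ln N}$ on the star. Apply (3) with $\epsilon=1/8$. Its right side is at most $N^{-1+o(1)}$. By (15) with $n=(1-\delta)\sqrt{2\ln N/\eta}+O(1)$, its left side is at least $N^{-(1-\delta)^2-o(1)}$. This is a contradiction.

*Lower bound in part 3).* The case $c=0$ is trivial, so let $c>0$. For an isolated stationary counter, the drift relations of Appendix D are equalities. They give the known moment formulas (see [13])
$$\mathbb E(\eta X)^{-q}=\prod_{l=1}^{q-1}\frac{e^{\eta l}-1}{\eta l},\qquad\mathbb E(\eta X)^q=\prod_{l=1}^q\frac{\eta l}{1-e^{-\eta l}}.$$
Put $Z=-\ln(\eta X)$. Riemann sums, together with the monotonicity of $L^q$ norms for noninteger exponents, show that
$$\eta\ln\mathbb Ee^{uZ/\eta}\to\Psi(u)\qquad(\eta\to0)$$
for every real $u$.

The limit is finite and differentiable everywhere. The Gärtner–Ellis theorem [17, Theorem 2.3.6] therefore gives, whenever $z<z'$,
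$$\liminf_{\eta\to0}\eta\ln\mathbb P(Z>z)\ge-\Psi^*(z'),\qquad\Psi^*(z')=\sup_u\{uz'-\Psi(u)\}.\tag{16}$$

We claim that $\Psi^*(z')<c$ for $0\le z'<r(c)$. If $c=\infty$, this holds because $\Psi\ge0$ and $\Psi(u)/u\to\infty$ as $u\to\infty$. If $c<\infty$, the definition of $r(c)$ and $\Psi\ge0$ give $\Psi^*(r(c))\le c$. The claim then follows from convexity and $\Psi^*(0)=0$.

Suppose that, along a subsequence, some rules have $\ln f_h\le z_0<r(c)$ on the star. Here $z_0\ge0$, since $f_h\ge1$. Choose $\epsilon$, $z$ and $z'$ with
$$z_0+\ln(1+4\epsilon)<z<z'<r(c).$$
Since $c>0$, we have $\kappa=O(\ln N)$, so the right side of (3) is at most $N^{-1+o(1)}$. By (16), its left side is at least $N^{-\Psi^*(z')/c-o(1)}$, where $\Psi^*(z')/c<1$. This contradiction completes the proof. ∎

## References

[1] Y. Shao, S. C. Liew, H. Chen, and Y. Du, "Flow sampling: Network monitoring in large-scale software-defined IoT networks," arXiv:2007.10660, 2020.

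[2] A. Tootoonchian, M. Ghobadi, and Y. Ganjali, "OpenTM: Traffic matrix estimator for OpenFlow networks," in *Proc. PAM*, 2010.

[3] I. Adan and G. Weiss, "A loss system with skill-based servers under assign to longest idle server policy," *Probab. Eng. Inform. Sci.*, vol. 26, 2012.

[4] C. Comte, "Dynamic load balancing with tokens," *Comput. Commun.*, vol. 144, 2019.

[5] B. Hajek, "Performance of global load balancing by local adjustment," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[6] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, "Load balancing in the $L_p$ norm," in *Proc. IEEE FOCS*, 1995.

[7] H. J. Kushner and P. A. Whiting, "Convergence of proportional-fair sharing algorithms under general conditions," *IEEE Trans. Wireless Commun.*, vol. 3, 2004.

[8] A. L. Stolyar, "On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation," *Oper. Res.*, vol. 53, 2005.

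[9] N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens, "Near optimal online algorithms and fast approximation algorithms for resource allocation problems," *J. ACM*, vol. 66, 2019.

[10] V. I. Shmyrev, "An algorithm for finding equilibrium in the linear exchange model with fixed budgets," *J. Appl. Ind. Math.*, vol. 3, 2009.

[11] Y. Gao, A. Peysakhovich, and C. Kroer, "Online market equilibrium with application to fair division," in *Proc. NeurIPS*, 2021.

[12] T. Nan, Y. Gao, and C. Kroer, "On the convergence of tâtonnement for linear Fisher markets," in *Proc. AAAI*, 2025.

[13] F. Guillemin, P. Robert, and B. Zwart, "AIMD algorithms and exponential functionals," *Ann. Appl. Probab.*, vol. 14, 2004.

[14] J.-B. Bardet, A. Christen, A. Guillin, F. Malrieu, and P.-A. Zitt, "Total variation estimates for the TCP process," *Electron. J. Probab.*, vol. 18, 2013.

[15] P. Flajolet, P. J. Grabner, P. Kirschenhofer, and H. Prodinger, "On Ramanujan's Q-function," *J. Comput. Appl. Math.*, vol. 58, 1995.

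[16] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
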